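# One Arithmetic Progression Suffices for the Doubly Dirty Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

### Abstract

The doubly dirty MAC is a two-user Gaussian channel with two additive interferences, each known to one transmitter only. For strong interferences, Philosof, Zamir, Erez and Khisti found its capacity region at high SNR and for sufficiently unequal powers, and bounded it to within about 0.167 bit in general. Their achievability proof relies on lattices that are good for quantization. We give a short, self-contained proof of these results, with the same rates and constants. The codebook consists of consecutive multiples of one random point of a torus, and the bins are intervals of indices. Its analysis needs only Chebyshev's inequality and a union bound. As in the original work, the users share dithers with the receiver when the interferences are arbitrary sequences. For Gaussian interferences the code can be deterministic.

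## I. Introduction

The subject of this paper is the *doubly dirty* multiple access channel (MAC)

$$Y=X_1+X_2+S_1+S_2+Z. \tag{1}$$

User $i$ has power $P_i$ and knows the interference $S_i$ non-causally. The receiver knows neither interference, and $Z$ is white Gaussian noise of variance $N$.

With a single user, a known interference costs nothing. Costa [2] proved this by Gel'fand–Pinsker binning [3], and lattice strategies give the same result for arbitrary interference [4]. For two users, Philosof, Zamir, Erez and Khisti [1] showed that the natural extension of Costa's scheme fails as the interferences become strong, while lattice strategies do not. Write $P=\min\{P_1,P_2\}$. Their main result is that, in the limit of strong interferences,

$$R_1+R_2\le \tfrac12\log_2(1+P/N)$$

is an outer bound which is tight at high SNR, is exact when $N\le\sqrt{P_1P_2}-P$, and is always within about 0.167 bit of an explicit inner bound.

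The direct part in [1] has several layers. It imports the existence of lattices that are good for quantization [5], reduces (1) to a modulo-lattice channel, and bounds the mutual information of that channel, over which an outer code is then needed. Different power regimes are handled by different alignments of the lattices.

Later work offers two other routes.

- *Nested lattices.* Zhu and Gastpar [6] treat (1) by compute-and-forward with scaled nested lattices. Ordentlich and Erez [7] give an elementary construction of good nested lattices from random linear codes over a growing prime field. One still has to establish goodness for quantization and for coding, and to control the norm of a dither on a Voronoi cell.
- *Nested linear codes.* Padakandla and Pradhan [8] combine coset codes with typicality encoding for MACs with states, and Lim et al. [9] develop this approach for compute-and-forward. It uses a Markov lemma for linear codes, and a quantization argument to reach continuous alphabets.

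Our observation is that the codebook need not be a group. It is enough that the codewords be pairwise independent, and that the sum of two bins be not much larger than one bin. A random arithmetic progression on a torus has both properties, since the sum of two intervals of $m$ integers has fewer than $2m$ elements. We also make each bin only just large enough for encoding. A union bound over *all* the choices open to the encoders then costs a polynomial factor, and it disposes of the dependence between the transmitted signals and the codebook. The whole coding argument is Lemma 1 below. It uses no lattice existence theorem, Voronoi cell, finite field, typicality lemma or outer code, and one scheme serves all powers and all splits of the sum rate.

Several ingredients are borrowed. The converse is the argument of [1] in condensed form, and the dithers, the scaling and the effective noise come from [1], [4]. Reduction modulo a cube of side of order $\sqrt n$ is used in [7]. Searching a bin of a shared structured code is the encoding rule of [3], [8], [9]. Chebyshev's inequality along a random progression is the two-point sampling of Chor and Goldreich [10], and averaging over the multiples of one vector is classical in the geometry of numbers [11]. Codes that are only partly closed under addition were applied to discrete MACs with states in [12], and one linear code is split between two users in [13]. The contribution here is the interval-binned progression and its analysis, which to our knowledge are new for this problem. The rates are not new, and we do not revisit the schemes of [1] for a single dirty user or a common interference.

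Section II fixes the model, and Section III proves the outer bound. Section IV contains the scheme and its analysis. Section V deduces the capacity results, and Section VI extends the proof to $K$ users. Theorems 2–4 are numbered as in [1].

## II. Problem Formulation

Let $P_1,P_2,N>0$. Logarithms are to base 2, and

$$C(x)=\tfrac12\log(1+x),\qquad [x]^+=\max\{x,0\},\qquad P=\min\{P_1,P_2\}.$$

At block length $n$, user $i$ has a message $w_i\in\{0,\dots,M_i-1\}$, where $M_i=\lceil 2^{nR_i}\rceil$. The messages are uniform and independent. User $i$ maps $(w_i,\mathbf s_i)$ to an input $\mathbf X_i\in\mathbb R^n$, which must always satisfy $\|\mathbf X_i\|^2\le nP_i$. The noise $\mathbf Z\sim\mathcal N(0,NI_n)$ is independent of the messages, interferences and inputs.

As in [1], encoder $i$ may share a random dither $\mathbf D_i$ with the decoder. The two dithers are independent of each other and of the messages, interferences and noise. There are two interference models.

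*1) Arbitrary interferences.* The error probability must tend to zero uniformly over all fixed $\mathbf s_1,\mathbf s_2\in\mathbb R^n$.

*2) Gaussian interferences.* The vectors $\mathbf S_i\sim\mathcal N(0,Q_iI_n)$ are independent of each other and of the messages, and the error probability is averaged over them.

The capacity region is the closure of the set of achievable pairs $R_1,R_2\ge0$. *Strong interferences* means either the first model, or the second in the limit $Q_1,Q_2\to\infty$.

A code for the first model also works in the second, for all $Q_1,Q_2$. In the second model some value of the dithers is at least as good as the average, so the code can be made deterministic. It therefore suffices to prove inner bounds for the first model and outer bounds for the second.

## III. Outer Bound for the Doubly Dirty MAC

**Theorem 1 (outer bound).** *With Gaussian interferences, every achievable pair satisfies, for $i=1,2$,*

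$$R_1+R_2\le C\Big(\frac{P_i}{N}\Big)+\frac12\log\frac{(\sqrt{Q_i}+\sqrt{P_1}+\sqrt{P_2})^2+N}{Q_i}. \tag{2}$$

*Hence, for strong interferences, $R_1+R_2\le C(P/N)$.*

*Proof:* Take $i=1$. Fix values of $\mathbf S_2$ and of the dithers for which the error probability is at most its average $\epsilon_n$, and subtract the constant $\mathbf s_2$ from the output. Now $\mathbf X_2$ is a function of the message pair $W$, and

$$\mathbf Y=\mathbf S_1+\mathbf V+\mathbf X_2,\qquad \mathbf V=\mathbf X_1+\mathbf Z.$$

Given $W$, the maps $(\mathbf S_1,\mathbf Z)\mapsto(\mathbf S_1,\mathbf V)\mapsto(\mathbf Y,\mathbf V)$ are volume-preserving bijections, so

$$h(\mathbf S_1)+h(\mathbf Z)=h(\mathbf Y,\mathbf V|W)\le h(\mathbf Y|W)+h(\mathbf V).$$

Together with Fano's inequality [14], this gives

$$(1-\epsilon_n)\,n(R_1+R_2)-1\le I(W;\mathbf Y)\le \big[h(\mathbf V)-h(\mathbf Z)\big]+\big[h(\mathbf Y)-h(\mathbf S_1)\big].$$

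A random vector with $E\|\cdot\|^2\le nv$ has entropy at most $\frac n2\log 2\pi ev$ [14]. We may take $v=P_1+N$ for $\mathbf V$ and, by the triangle inequality in $L^2$, $v=(\sqrt{Q_1}+\sqrt{P_1}+\sqrt{P_2})^2+N$ for $\mathbf Y$. Dividing by $n$ and letting $n\to\infty$ yields (2). Its last term vanishes as $Q_i\to\infty$. □

## IV. Progression Based Transmission

### A. Preliminary: The Torus

Let $L=3\sqrt n$. Write $[\mathbf x]$ for the reduction of $\mathbf x$ modulo $L$, coordinate by coordinate, into the cube $[-L/2,L/2)^n$. Unless another set is named, "uniform" means uniform on this cube. For a uniform $\mathbf U$:

- **(U1)** if $\mathbf V$ is independent of $\mathbf U$, then $[\mathbf U+\mathbf V]$ is uniform and independent of $\mathbf V$;
- **(U2)** if $k$ is a nonzero integer, then $[k\mathbf U]$ is uniform.

The ball $B=\{\mathbf t:\|\mathbf t\|^2\le n\}$ lies inside the cube. Put $p=\Pr(\mathbf U\in B)$. By scaling,

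$$\Pr(\mathbf U\in\rho B)=p\rho^n,\qquad 0<\rho\le1. \tag{3}$$

The value of $p$ will not be needed.

### B. The Transmission Scheme

The parameters are a scale $a>0$, a decoding radius $\rho\in(0,1)$ and a bin size $m$. Draw $\mathbf G,\mathbf D_1,\mathbf D_2$ independently and uniformly. The codebook is the progression

$$[j\mathbf G],\qquad 0\le j<J=2mM_1M_2.$$

*Encoders.* The messages determine the offsets

$$o_1=2m\,w_1,\qquad o_2=2m\,M_1w_2.$$

User $i$ computes the $m$ candidates

$$\mathbf T_{i,l}=[\mathbf D_i+(o_i+l)\mathbf G-a\mathbf s_i],\qquad 0\le l<m. \tag{4}$$

It takes the first index $l_i$ with $\mathbf T_{i,l_i}\in B$ and sends $\mathbf X_i=\sqrt{P_i}\,\mathbf T_{i,l_i}$. If there is no such index, it sends $\mathbf 0$. The power constraint always holds.

*Decoder.* The receiver computes $\mathbf Y'=[a\mathbf Y-\mathbf D_1-\mathbf D_2]$ and looks for a unique $j\in\{0,\dots,J-1\}$ with $[\mathbf Y'-j\mathbf G]\in\rho B$. It reads the messages from $\lfloor j/2m\rfloor=\hat w_1+M_1\hat w_2$.

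*Equivalent channel.* Define

$$c_i=a\sqrt{P_i}-1,\qquad \mathbf E_{l,l'}=c_1\mathbf T_{1,l}+c_2\mathbf T_{2,l'}+a\mathbf Z.$$

Suppose that both encoders find an index. By (4), $a\mathbf s_i\equiv\mathbf D_i+(o_i+l_i)\mathbf G-\mathbf T_{i,l_i}$ modulo $L$. Substituting in (1) gives

$$\mathbf Y'=[\,j_0\mathbf G+\mathbf E_{l_1,l_2}\,],\qquad j_0=2m(w_1+M_1w_2)+l_1+l_2. \tag{5}$$

Since $0\le l_1+l_2<2m$, the index $j_0$ lies in $\{0,\dots,J-1\}$ and yields both messages correctly.

### C. The Error Probability

Let $\mu=mp$ be the expected number of a user's candidates that fall in $B$. Let

$$\delta=\Pr(c_1\mathbf T_1+c_2\mathbf T_2+a\mathbf Z\notin\rho B),$$

where $\mathbf T_1,\mathbf T_2$ are uniform on $B$ and $\mathbf T_1,\mathbf T_2,\mathbf Z$ are independent.

**Lemma 1.** *There is a fixed value of $\mathbf G$ such that, for all messages and all $\mathbf s_1,\mathbf s_2$, the error probability over the dithers and the noise is at most*

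$$\frac2\mu+\mu^2\delta+4\mu^3M_1M_2\,\rho^n. \tag{6}$$

*Proof:* Put $\mathbf D_i'=[\mathbf D_i+o_i\mathbf G-a\mathbf s_i]$, so that $\mathbf T_{i,l}=[\mathbf D_i'+l\mathbf G]$. By (U1), whatever the messages and interferences, $\mathbf G,\mathbf D_1',\mathbf D_2',\mathbf Z$ are independent and the first three are uniform. Let $\mathcal F$ be the union of the following events.

- $\mathcal A_i$, for $i=1,2$: no candidate of user $i$ lies in $B$.
- $\mathcal B_{l,l'}$, for $0\le l,l'<m$: both $\mathbf T_{1,l}$ and $\mathbf T_{2,l'}$ lie in $B$, and either $\mathbf E_{l,l'}\notin\rho B$, or $[\mathbf E_{l,l'}+k\mathbf G]\in\rho B$ for some integer $k$ with $0<|k|<J$.

Outside $\mathcal F$ both encoders find an index, and by (5) the decoder's test is passed by $j_0$ and by no other $j$.

Consider $\mathcal A_i$. By (U1), $\mathbf T_{i,l}$ is uniform and independent of $\mathbf G$. For $l'\ne l$ we have $\mathbf T_{i,l'}=[\mathbf T_{i,l}+(l'-l)\mathbf G]$, which is independent of $\mathbf T_{i,l}$ by (U2) and (U1). The number of candidates in $B$ therefore has mean $\mu$ and variance $mp(1-p)\le\mu$. By Chebyshev's inequality,

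$$\Pr(\mathcal A_i)\le1/\mu.$$

Consider $\mathcal B_{l,l'}$. For these *fixed* indices, $\mathbf T_{1,l},\mathbf T_{2,l'},\mathbf G,\mathbf Z$ are independent by (U1). Both candidates lie in $B$ with probability $p^2$. Conditioned on this, they are independent and uniform on $B$, while $\mathbf G$ is still uniform and is independent of $\mathbf E_{l,l'}$. By (U1), (U2) and (3), each of the fewer than $2J$ values of $k$ then contributes probability $p\rho^n$. Hence

$$\Pr(\mathcal B_{l,l'})\le p^2(\delta+2Jp\rho^n).$$

Summing over the $m^2$ pairs and using $Jp=2\mu M_1M_2$ shows that $\Pr(\mathcal F)$ is at most (6).

Finally, $\mathcal F$ is defined in terms of $(\mathbf G,\mathbf D_1',\mathbf D_2',\mathbf Z)$ alone. Thus $\Pr(\mathcal F\,|\,\mathbf G=\mathbf g)$ does not depend on the messages or the interferences. Choose $\mathbf g$ for which it is at most $\Pr(\mathcal F)$. □

For powers $u_1,u_2\ge0$, define

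$$F(u_1,u_2)=\left[\frac12\log\frac{u_1+u_2+N}{2N+(\sqrt{u_1}-\sqrt{u_2})^2}\right]^+. \tag{7}$$

**Proposition 1.** *For arbitrary interferences, every pair with $R_1+R_2<F(P_1,P_2)$ is achievable.*

*Proof:* Take $a=(\sqrt{P_1}+\sqrt{P_2})/(P_1+P_2+N)$. Then

$$\sigma^2\triangleq c_1^2+c_2^2+a^2N=2-\frac{(\sqrt{P_1}+\sqrt{P_2})^2}{P_1+P_2+N}=\frac{2N+(\sqrt{P_1}-\sqrt{P_2})^2}{P_1+P_2+N}.$$

By the hypothesis, we can fix $\rho$ with $\sigma<\rho<2^{-(R_1+R_2)}$.

Since $\|\mathbf T_i\|^2\le n$,

$$\|c_1\mathbf T_1+c_2\mathbf T_2+a\mathbf Z\|^2-n\sigma^2\le 2c_1c_2\langle\mathbf T_1,\mathbf T_2\rangle+2a\sum_{i=1}^2c_i\langle\mathbf T_i,\mathbf Z\rangle+a^2(\|\mathbf Z\|^2-nN).$$

By symmetry, $E\,\mathbf T_i\mathbf T_i^{\mathsf T}=\kappa I_n$ with $\kappa\le1$. Therefore

$$E\langle\mathbf T_1,\mathbf T_2\rangle^2\le n,\qquad E\langle\mathbf T_i,\mathbf Z\rangle^2\le nN,\qquad E(\|\mathbf Z\|^2-nN)^2=2nN^2.$$

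The right side of the inequality thus has second moment $O(n)$. By Chebyshev's inequality it exceeds $n(\rho^2-\sigma^2)$ with probability $O(1/n)$, so $\delta=O(1/n)$.

Choose $m=\lceil n^{1/3}/p\rceil$, so that $n^{1/3}\le\mu\le n^{1/3}+1$. Then (6) is

$$O(n^{-1/3})+O\big(n\,(2^{R_1+R_2}\rho)^n\big),$$

which tends to zero. □

## V. The Gaussian Doubly Dirty MAC

The remaining results follow from Theorem 1 and Proposition 1, since a user is free to transmit below its power limit. Throughout this section, $x=P/N$.

### A. High SNR

**Theorem 2.** *For strong interferences, the capacity region contains every pair with $R_1+R_2\le\frac12\log(\frac12+x)$ and no pair with $R_1+R_2>C(x)$. In particular, it is given by $R_1+R_2\le\frac12\log x+o(1)$ as $x\to\infty$.*

*Proof:* Apply Proposition 1 with both powers equal to $P$, noting that $F(P,P)=[\frac12\log(\frac12+x)]^+$. The converse is Theorem 1. □

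### B. General SNR

**Theorem 3.** *If $N\le\sqrt{P_1P_2}-P$, then for strong interferences the capacity region is*

$$R_1+R_2\le C(P/N).$$

*Proof:* By symmetry, assume $P_1=P$. The hypothesis says that $u\triangleq(P+N)^2/P\le P_2$, so user 2 may transmit at power $u$. Since $\sqrt u-\sqrt P=N/\sqrt P$,

$$F(P,u)=\frac12\log\frac{(P+N)(2P+N)/P}{N(2P+N)/P}=C(P/N).$$

Proposition 1 therefore meets Theorem 1. □

For the remaining powers, define

$$\overline F(P_1,P_2)=\sup\sum_k\theta_kF(u_{1k},u_{2k}), \tag{8}$$

where the supremum is over finite convex combinations with $\sum_k\theta_ku_{ik}\le P_i$ for $i=1,2$. This is the envelope denoted by *u.c.e.* in [1], namely the least concave majorant of $F$. Allowing inequality in the power constraints does not change it, because a nonnegative concave function on the quadrant is nondecreasing in each variable.

**Theorem 4.** *For all $P_1,P_2,N$ and for arbitrary interferences, the capacity region contains every pair with $R_1+R_2\le\overline F(P_1,P_2)$.*

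*Proof:* Suppose that $R_1+R_2<\Sigma\triangleq\sum_k\theta_kF(u_{1k},u_{2k})$ for a combination allowed in (8). On a sub-block of length $\lfloor\theta_kn\rfloor$, apply Proposition 1 with powers $u_{1k},u_{2k}$ and rates $R_iF(u_{1k},u_{2k})/\Sigma$. Both users are silent on sub-blocks where $F=0$ and on any leftover symbols. The power constraints hold, and the overall rates tend to $(R_1,R_2)$. Taking the closure completes the proof. □

### C. The Gap between the Two Bounds

The function $\ln t-1+1/(2t)$ increases from $-\ln2$ to $\infty$ on $t\ge\frac12$. Hence the equation

$$\ln\big(x^*+\tfrac12\big)=\frac{x^*}{x^*+\frac12}$$

has a unique positive solution, $x^*\approx1.6555$. The next statement is [1, Lemma 2].

**Lemma 2.** *For all $P_1,P_2,N$,*

$$C(P/N)-\overline F(P_1,P_2)\le\frac{\log(x^*+\frac12)}{4x^*}=0.1673\ldots\ \text{bit},$$

*with equality when $P_1=P_2=(x^*-\frac12)N$.*

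*Proof:* We measure rates in nats and put $t=x^*+\frac12$, so that the claimed bound is $1/(4t)$. The tangent to the logarithm at $t$ gives

$$\ln y\le\ln t+\frac{y-t}{t}=\frac{y-\frac12}{t},\qquad y>0, \tag{9}$$

with equality at $y=t$.

**a)** If $x\ge x^*$, then $\overline F\ge F(P,P)$, and the gap is at most

$$\frac12\ln\Big(1+\frac1{2x+1}\Big)\le\frac1{4x+2}\le\frac1{4t}.$$

**b)** If $x\le x^*$, let both users transmit at power $x^*N$ for a fraction $x/x^*$ of the time. This gives

$$\overline F\ge\frac{x}{2x^*}\ln t=\frac x{2t}.$$

By (9), $C(x)\le(x+\frac12)/(2t)$, so the gap is again at most $1/(4t)$.

For the equality, (7) and (9) give

$$F(u_1,u_2)\le\Big[\frac12\ln\Big(\frac12+\frac{u_1+u_2}{2N}\Big)\Big]^+\le\frac{u_1+u_2}{4Nt}.$$

The last expression is linear, so $\overline F(P,P)\le x/(2t)$. At $x=x^*-\frac12$ we have $1+x=t$, and both estimates in **b)** are equalities. □

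## VI. Extension to $K$ Users

Consider $Y=\sum_{i=1}^K(X_i+S_i)+Z$ for a fixed $K$. Each user has power $P$ and knows only its own interference. The two interference models are defined as in Section II. The following is [1, Corollary 6].

**Corollary 1.** *For strong interferences, every achievable rate tuple satisfies $\sum_iR_i\le C(P/N)$. The capacity region contains every tuple whose sum is at most the concave envelope, with respect to $P$, of $[\frac12\log(\frac1K+\frac PN)]^+$.*

*Proof:* For the outer bound, fix the dithers and all interferences but one, and argue as in Theorem 1.

For the inner bound, use the offsets $o_i=KmM_1\cdots M_{i-1}w_i$, let $J=Km\prod_iM_i$, and read the messages from $\lfloor j/Km\rfloor$. The proof of Lemma 1, with $K$-tuples of candidates in place of pairs, bounds the error probability by

$$\frac K\mu+\mu^K\Big(\delta+2K\mu\,\rho^n\prod_iM_i\Big).$$

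With $a=K\sqrt P/(KP+N)$,

$$\sigma^2=K(a\sqrt P-1)^2+a^2N=\Big(\frac1K+\frac PN\Big)^{-1}.$$

For $\sigma<\rho<2^{-\sum_iR_i}$ we again have $\delta=O(1/n)$, and the bound tends to zero when $m=\lceil n^{1/(K+1)}/p\rceil$. Time sharing gives the envelope. □

## VII. Summary

The capacity results of [1] for the doubly dirty MAC with strong interferences follow from a single random arithmetic progression. Pairwise independence lets each encoder find a candidate within its power constraint. Interval bins leave the receiver only twice as many indices to test as a single user with the combined message would need. Bins of nearly minimal size allow a union bound over all the encoders' choices. The argument does not close the gap between the two bounds when $N>\sqrt{P_1P_2}-\min\{P_1,P_2\}$.
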